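# A Relaxation Method That Solves Linear Inequalities in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A step of the relaxation method never increases the Euclidean distance to any solution, but the classical versions can need exponentially many steps. We show that this monotonicity is compatible with a polynomial bound. The system is consistent, has $n$ variables, and is seen only through a most violated inequality at the current iterate. Each step moves toward, and not beyond, the hyperplane of a nonnegative combination of the inequalities seen so far. Starting within distance $R$ of a solution, a deterministic method of this kind reaches violation $\varepsilon$ in a number of steps polynomial in $n$ and $\log(R/\varepsilon)$. The same holds for a Lipschitz convex inequality. For integer data, a version started at the origin reaches an exact solution in a number of steps polynomial in $n$ and the length of the largest coefficient. The bounds do not depend on the number of inequalities. They assume exact real arithmetic, and their degree is very high.

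## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [19] solves linear inequalities by repeatedly moving toward a most violated one. It has two attractive properties. First, it examines the system only at the current iterate, so it applies to enormous systems that are known only implicitly, as in Held, Wolfe and Crowder [13]. Second, it is *Fejér monotone*: no step increases the Euclidean distance to any solution. Polyak's subgradient method [21] has both properties as well.

The method can be very slow. Todd [23], Goffin [11] and Telgen [22] gave systems on which the number of steps is exponential in the length of the data. Polynomial bounds hold for special classes of systems [17]. Todd proposed projecting onto several hyperplanes at once, and showed that monotonicity survives when their normals are pairwise obtuse. He hoped that some version of simultaneous projection would converge finitely, perhaps polynomially, or at least with a better dependence on the condition number.

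Such a step is a projection onto a *surrogate* inequality, that is, a nonnegative combination of the given ones. Surrogate steps go back to Merzlyakov [18] and have been developed by Yang and Murty [25], Kiwiel [15] and Cegielski [4], among others. The level method [16] makes similar steps. As far as we know, the general bounds for methods of this type, when inequalities are generated one at a time, involve a power of a condition number or of the reciprocal of the accuracy.

Polynomial methods came from another direction. The ellipsoid method [12, 14] and the rescaled relaxation and perceptron methods of Betke [2], Dunagan and Vempala [10], Chubanov [5, 6] and Dadush, Végh and Zambelli [7] change the metric as they proceed. Exact solutions can be found even for implicit systems [8, 12]. These methods do not guarantee Fejér monotonicity in the original metric.

We show that a polynomial method can keep both properties of the relaxation method. It matters that both are required. With the whole system available, one could compute the nearest solution by other means and move there in one step. Our method learns about the system only at the points that it visits, and it may visit them only by monotone steps.

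This meets Todd's hopes for the class of surrogate steps. That class is wider than his: the inequalities that we combine need not be pairwise obtuse, and some may no longer be violated. The result is theoretical. Our polynomial has degree 74, and we have chosen the constants to make the proof easy to check. We count steps and arithmetic operations on real numbers, not bit operations.

Section 2 defines the steps and states the results. Section 3 shows that a step in a variable metric becomes a Euclidean relaxation step once a small drift is added. Section 4 contains the main construction, which keeps the accumulated drift under control. Section 5 derives the polynomial bound and a rate of convergence governed by the logarithm of the condition number. Section 6 uses nearly obtuse vectors to obtain exact solutions.

## 2. Relaxation with Surrogate Inequalities

Let $S=\{x\in \mathbb R^n \mid a^i\cdot x\le b_i \text{ for all } i\}$, where the rows $a^i$ have unit Euclidean length. We assume throughout that $S$ is nonempty, and put
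$$f(x)=\max_i\,(a^i\cdot x-b_i).$$
At each iterate $z$, and nowhere else, we are given an inequality attaining this maximum, with ties broken arbitrarily. We call $\ell(x)=a^i\cdot x-b_i$ the *cut* at $z$. Thus
$$\ell(z)=f(z),\qquad \ell\le f,\qquad \|\nabla \ell\|\le 1. \tag{1}$$
Theorem 1 uses only (1). It therefore holds for any convex $f$ with Lipschitz constant 1 and $S=\{x\mid f(x)\le0\}\ne\emptyset$, the cuts being given by values and subgradients.

A *surrogate* is a nonnegative combination $h$ of the cuts obtained so far. It satisfies $h\le 0$ on $S$. A move from $z$ to $z'$ is a *relaxation step* if, for some surrogate $h$,
$$z'=z-\nabla h\qquad\text{and}\qquad h(z')\ge 0. \tag{2}$$
If $z'\ne z$, then $h(z)\ge\|\nabla h\|^2>0$, and the step has the familiar form
$$z'=z-\lambda\,\frac{h(z)}{\|\nabla h\|^2}\,\nabla h,\qquad 0<\lambda\le 1 .$$
The simultaneous projections of [23] with $\lambda\le1$ are of this kind. So is the projection onto any polyhedron defined by known cuts.

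**Lemma 1** (Agmon). If the move from $z$ to $z'$ is a relaxation step, then for every $w\in S$,
$$\|z'-w\|^2\le\|z-w\|^2-\|z-z'\|^2 .$$

*Proof:* We have $(z-z')\cdot(w-z')=h(w)-h(z')\le0$. Now expand $\|z-w\|^2$. ∎

**Theorem 1.** Let $z^1$, $R$ and $\varepsilon$ be given, with $\operatorname{dist}(z^1,S)\le R$ and $0<\varepsilon\le R$. Let $q$ be the least integer with
$$q\ge1000\qquad\text{and}\qquad q\ge 1000\,n\ln(qR/\varepsilon),$$
so that $q=O(n\log(2nR/\varepsilon))$. There is a deterministic method that starts at $z^1$ and reaches a point with $f\le\varepsilon$ in at most $q^{74}$ relaxation steps. The number of arithmetic operations and square roots that it uses is also polynomial in $q$.

**Theorem 2.** Suppose that each inequality is a positive multiple of one whose coefficients and right-hand side are integers of absolute value at most $U$, where $U$ is given. There is a deterministic method that starts at any $z^1$ and reaches a point of $S$ in a number of relaxation steps polynomial in $n$, $\log U$ and $\log(2+\|z^1\|)$.

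An arbitrary violated inequality would not be enough for either theorem.

**Example 1.** Take $n=1$, the inequalities $x\ge j$ for $j=1,\dots,U$, and $z^1=0$. Suppose that we are always given the violated inequality with the smallest $j$. Then a relaxation step advances by at most 1, whatever surrogate is used, and $U$ steps are needed to reach $S$.

## 3. Steps in a Variable Metric

Fix $R$, $\varepsilon$ and $q$ as in Theorem 1. Put $L=\ln(qR/\varepsilon)$, so that $6\le L\le q/(1000n)$. We use the constants
$$\alpha=q^{-12},\quad \beta=q^{5},\quad \gamma=q^{-27},\quad \kappa=q^{-14},\quad \mu=q^{-16},$$
$$d=q^{13},\quad \zeta=7/d,\quad J=q^{17},\quad N=q^{22}.$$

Let $p$ be the current iterate or an earlier one. A *reserve of size* $\rho>0$ at $p$ is a surrogate $h_0$ with
$$\|\nabla h_0\|\le1\qquad\text{and}\qquad h_0(p)\ge d\rho .$$
It shows that $d\rho\le\operatorname{dist}(p,S)$, and hence, by Lemma 1, that $d\rho\le R$. A reserve would permit one long step. We instead add small multiples of it to other cuts, so that they stay violated throughout a neighborhood of $p$.

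**Theorem 3.** Suppose that $f(p)>\varepsilon$, that a reserve of size $\rho$ at $p$ is known, and that the current iterate is within distance $\rho$ of $p$. Then at most $3q^{45}$ relaxation steps produce either

(a) an iterate $z$ with $f(z)\le(1-\gamma)f(p)$, or

(b) a reserve of size $3\rho$ at $p$, with the current iterate within distance $3\rho$ of $p$.

We call this sequence of steps a *stage*. The proof is completed in Section 5.

Translations and dilations of $\mathbb R^n$ preserve the notion of a relaxation step, and so does multiplying $f$ by a positive number. During a stage we may therefore assume that
$$p=0,\qquad \rho=1,\qquad f(0)=1,\qquad \|\nabla h_0\|\le 1,\qquad h_0(0)\ge d .$$
In these units, $f$ and its cuts have Lipschitz constant at most $G=R/(d\varepsilon)$.

The stage maintains vectors $u_1,\dots,u_k$ and $\Omega$, starting with $k=0$ and $\Omega=0$. They define
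$$M=I+\sum_{i=1}^k u_iu_i^T,\qquad \|x\|_M=(x^TMx)^{1/2},\qquad \|g\|_*=(g^TM^{-1}g)^{1/2}.$$
Since $M\succeq I$ and $M\succeq u_iu_i^T$, we have $\|x\|\le\|x\|_M$, $\|g\|_*\le\|g\|$ and $\|u_i\|_*\le1$. Let
$$E=\{x\mid \|x\|_M\le3\},\qquad C=\{\nabla h\mid h\text{ is a surrogate and } h\ge0\text{ on }E\}.$$
Then $C$ is a convex cone, and it can only grow as new cuts and new vectors $u_i$ are added. By (2), a move from $z$ to $z'$ is a relaxation step whenever $z'\in E$ and $z-z'\in C$.

We shall maintain the conditions
$$k\le q,\qquad u_1,\dots,u_k\in C,\qquad \Omega-\sum_i u_i\in C,\qquad \|\Omega\|_*\le kq^{-9}, \tag{3}$$
and we assume them in Lemmas 2 to 6. The *drift* is the vector $\delta=-M^{-1}\Omega$. By (3), $\|\delta\|_M\le q^{-8}$.

The next lemma is similar in spirit to the way Burrell and Todd [3] recover multipliers from an ellipsoid.

**Lemma 2.** Let $g\in\mathbb R^n$ and $v_0=-M^{-1}(g+\sum_i\eta_iu_i)$, where the $\eta_i$ have any sign. Let $\theta\ge0$ satisfy
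$$\theta\ge2\,(|\eta_i|+|u_i\cdot v_0|)\qquad\text{for all } i,$$
and put $v=v_0+\theta\delta$. Then $-v\in g+C$. In particular, if $g\in C$ and $z+v\in E$, the move from $z$ to $z+v$ is a relaxation step.

*Proof:* From the definition of $M$,
$$-v=-Mv+\sum_i(u_i\cdot v)u_i=g+\theta\Big(\Omega-\sum_iu_i\Big)+\sum_i(\theta+\eta_i+u_i\cdot v)\,u_i .$$
The coefficients in the last sum are nonnegative, since $|\eta_i+u_i\cdot v|\le\theta/2+\theta\|\delta\|_M\le\theta$. Now use (3). ∎

Every iterate $z$ of the stage will lie in $E$ when it is reached. Let $\ell$ be its cut and $g=\nabla\ell$. At every iterate, including the first, we *end the stage* if
$$f(z)\le1-\gamma\qquad\text{or}\qquad\|g\|_*\le\kappa. \tag{4}$$
Otherwise we put $\hat g=g/\|g\|_*$ and call
$$c=\hat g+\zeta\nabla h_0$$
the *lifted normal* at $z$.

**Lemma 3.** Let $z\in E$. If (4) holds, then we obtain (a) or (b) of Theorem 3. If (4) fails, then
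$$c\in C,\qquad \|c-\hat g\|_*\le\zeta,\qquad \|c\|\le 2qR/\varepsilon .$$

*Proof:* The first alternative in (4) is (a). Suppose that $f(z)>1-\gamma$ and $\|g\|_*\le\kappa$. Apply Lemma 2 with all $\eta_i=0$ and $\theta=2\kappa$. It gives a surrogate $h'$, nonnegative on $E$, with
$$\|g+\nabla h'\|=\|v\|\le\|v\|_M\le2\kappa .$$
Thus $h=(\ell+h')/(2\kappa)$ has $\|\nabla h\|\le1$ and
$$h(0)\ge\frac{\ell(0)}{2\kappa}\ge\frac{1-\gamma-3\kappa}{2\kappa}\ge3d .$$
Since $\|z\|\le3$, this is (b).

Now suppose that (4) fails. For $x\in E$ we have $\ell(x)/\|g\|_*\ge-\|x-z\|_M\ge-6$ and $\zeta h_0(x)\ge\zeta(d-3)\ge6$. Hence $c\in C$. Also $\|c-\hat g\|_*\le\zeta\|\nabla h_0\|\le\zeta$ and $\|c\|\le G/\kappa+\zeta\le2qR/\varepsilon$. ∎

## 4. Finding Normals That Nearly Cancel

In this section $M$ and $\Omega$ are fixed, and $k<q$. A list of $N$ lifted normals, all computed with this $M$, is *balanced* if its average $\bar c$ satisfies
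$$\|\bar c\|_*\le 7q^{-10}=\frac{7}{N\alpha}.$$
Our aim is to end the stage or to find a balanced list. Rescaling methods obtain such lists from the perceptron estimate [20], which we need in a perturbed form.

**Lemma 4.** Let $Y,\sigma>0$ and $\|y_0\|_M\le Y$. Suppose that, for $0\le j<m$,
$$y_{j+1}=y_j-\sigma M^{-1}c_j+\Delta_j,\qquad \|c_j\|_*\le1+\zeta,\qquad c_j\cdot y_j\ge-2\sigma .$$
Then
$$\|y_m\|_M\le Y+\frac{3m\sigma^2}{Y}+\sum_j\|\Delta_j\|_M$$
and
$$\sigma\Big\|\sum_jc_j\Big\|_*\le\|y_0\|_M+\|y_m\|_M+\sum_j\|\Delta_j\|_M .$$

*Proof:* If $\|y_j\|_M\le X$ with $X\ge Y$, then
$$\|y_j-\sigma M^{-1}c_j\|_M^2\le X^2+6\sigma^2\le(X+3\sigma^2/Y)^2 .$$
The first inequality follows by induction. The second follows by summing the recurrence. ∎

One might try to make $N$ perceptron steps of length $\alpha$, using Lemma 2 to turn each into a relaxation step. This fails, because the bound on the total drift is of order $N\alpha\|\delta\|_M$, which can greatly exceed the radius of $E$. Asking for better cancellation does not help: it decreases $\delta$ but lengthens the path in the same proportion.

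We use two devices. First, the perceptron steps are made by a *target* $y$, which is not an iterate. The iterate advances toward $y$ only until it finds a cut that can be used at $y$. As in the line search of Wolfe [24], a long advance is possible only if $f$ decreases, and this limits the total motion.

The last step of an advance may, however, increase $f$ enormously, and we cannot go back. So we advance along several rays in turn, spread out in the directions $\pm M^{-1}u_i$. After such an increase, the points just visited force all nearby cuts of high value to be almost orthogonal to these directions. Perceptron steps along such cuts need very little drift. They either undo the increase or produce a balanced list.

We measure progress by
$$\psi(x)=f(x)-(1-2\gamma).$$
Thus $\psi(0)=2\gamma$, and $\psi>\gamma$ at every iterate that does not end the stage.

**Lemma 5.** Let $x$ be the current iterate, and let $y$ satisfy
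$$y-x=\beta\delta-M^{-1}s\qquad\text{for some } s\in C. \tag{5}$$
Suppose that $\|x\|_M\le X$ and $\|y\|_M\le X-\alpha$, where $X\le3$. Then at most $2N$ relaxation steps, with all iterates of $M$-norm at most $X$, will end the stage, or produce a balanced list, or produce a lifted normal $c$, a number $t\in(0,1]$ and a new current iterate $x'$ such that

(i) $c\cdot y\ge-2\alpha$,

(ii) $\|x'-x-t(y-x)\|_M\le\alpha t$, and

(iii) $\ln\psi(x')\le\ln\psi(x)-t/2+1/N$.

*Proof:* We stop as soon as (4) holds, so assume that it fails at every iterate. Put $v=y-x$ and $K=2k+1$. Then $\|v\|_M\le6$, $\|v-\beta\delta\|_M\le7$ and $K+1\le2q$.

Let $o_0,o_1,\dots$ run periodically through the $K$ vectors
$$0,\ \pm M^{-1}u_1,\ \dots,\ \pm M^{-1}u_k,$$
starting with $o_0=0$. Each has $M$-norm at most 1. Let $t_j=(1+\mu)^{j-J}$ for $0\le j\le J$. Then $t_J=1$ and
$$t_0\le e^{-q/2}\le\Big(\frac{\varepsilon}{qR}\Big)^{500}. \tag{6}$$

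*The advance.* Visit the points
$$x_j=x+t_j(v+\alpha o_j),\qquad j=0,1,\dots,$$
and stop at the first $j$ with $\psi(x_j)>(1-t_j)\psi(x)$. This happens for some $j\le J$, since $\psi$ is positive at the iterates. Fix this $j$, put $t=t_j$, and let $c$ be the lifted normal at $x_j$. Then move to
$$\xi_0=x+(1+\mu)tv .$$

Each of these points has the form
$$(1-t')x+t'(y+\omega),\qquad 0<t'\le1,\quad\|\omega\|_M\le\alpha . \tag{7}$$
For $\xi_0$, take $t'=t$ and $\omega=\mu v$. Every point of the form (7) has $M$-norm at most $X$, and so lies in $E$.

We check that the moves are relaxation steps. The first is $t_0v$, and by (5), Lemma 2 applies with $g=t_0s$, all $\eta_i=0$ and $\theta=t_0\beta\ge14t_0$. Each later move goes from a point $x+t'(v+\alpha o)$ to a point $x+(1+\mu)t'(v+\alpha o')$, where $o$ and $o'$ are among the $K$ vectors. It equals $v_0+\theta\delta$ with
$$v_0=t'\mu(v-\beta\delta)+t'\alpha\big((1+\mu)o'-o\big),\qquad \theta=t'\mu\beta=q\alpha t' .$$
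Here $v_0$ has the form required in Lemma 2, with $g=t'\mu s\in C$ and $|\eta_i|\le3\alpha t'$. Also $\|v_0\|_M\le4\alpha t'$. Since $q\ge14$, the lemma applies.

*Proof of (i).* Let $\ell$ be the cut at $x_j$, with gradient $g$, and put $\tilde\ell=\ell-(1-2\gamma)$. Then $\tilde\ell\le\psi$, and
$$(1-t)\tilde\ell(x)+t\,\tilde\ell(y+\alpha o_j)=\psi(x_j)>(1-t)\psi(x)\ge(1-t)\tilde\ell(x).$$
Hence $\tilde\ell(y+\alpha o_j)>0$. As $\tilde\ell(0)\le2\gamma$, we get $g\cdot(y+\alpha o_j)>-2\gamma$. Dividing by $\|g\|_*>\kappa$ and using Lemma 3 gives
$$c\cdot y\ge-\alpha-2\gamma/\kappa-3\zeta\ge-2\alpha .$$

*The case $j<K$.* Take $x'=\xi_0$. Then (ii) holds because $6\mu\le\alpha$. Moreover $(1+\mu)t\le2t_0$, so $\|x'-x\|\le12t_0$. Since $\psi(x)>\gamma$,
$$\ln\psi(x')-\ln\psi(x)+t/2\le(12G/\gamma+1)\,t_0 .$$
By (6) this is at most $1/N$, which proves (iii).

*The case $j\ge K$.* Consider the $K$ indices $l$ with $j-K\le l<j$. For these, $t_l\ge(1-K\mu)t\ge t/2$. Since the advance did not stop at $x_l$,
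$$\psi(x_l)\le(1-t/2)\,\psi(x). \tag{8}$$
Put $r=12q\mu t$. The points $x+t_lv$, together with $x+tv$ and $\xi_0$, lie on a segment of $M$-length at most $6(K+1)\mu t\le r$. One of our indices has $o_l=0$. Call the corresponding iterate $\bar x$; it lies on this segment.

For $i=0,1,\dots,N-1$, proceed as follows. If $\psi(\xi_i)\le(1-t/2)\psi(x)$, stop with $x'=\xi_i$. Otherwise, with $c_i$ the lifted normal at $\xi_i$, move to
$$\xi_{i+1}=\xi_i-\alpha rM^{-1}c_i+\alpha rq^{-2}\delta. \tag{9}$$

We show by induction that these moves are relaxation steps and that
$$\|\xi_i-\bar x\|_M\le3r. \tag{10}$$
Note that (10) implies
$$\|\xi_i-x-tv\|_M\le4r\le\alpha t, \tag{11}$$
so that $\xi_i$ has the form (7). Initially $\|\xi_0-\bar x\|_M\le r$.

Suppose that (10) holds up to index $i$ and that we do not stop at $\xi_i$. Let $g_i$ be the gradient of the cut there. By (1) and (8), for each of our $K$ indices,
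$$g_i\cdot(\xi_i-x_l)\ge f(\xi_i)-f(x_l)>0. \tag{12}$$
Taking $x_l=\bar x$ gives $c_i\cdot(\xi_i-\bar x)\ge-3\zeta r\ge-2\alpha r$. The same holds at all earlier indices. Lemma 4, applied to the vectors $\xi_0-\bar x,\dots,\xi_{i+1}-\bar x$ with $Y=r$ and $\sigma=\alpha r$, now gives
$$\|\xi_{i+1}-\bar x\|_M\le r+3N\alpha^2r+N\alpha rq^{-10}=(2+3q^{-2})\,r\le3r .$$
Thus (10) holds for $i+1$, and $\xi_{i+1}\in E$.

Next, (12) and (10) give
$$\alpha t_l\;\hat g_i\cdot o_l<\hat g_i\cdot(\xi_i-x-t_lv)\le4r,$$
and therefore $\hat g_i\cdot o_l\le8r/(\alpha t)=96q^{-3}$. The vectors $o_l$ include $\pm M^{-1}u$ for every $u\in\{u_1,\dots,u_k\}$. For each such $u$ it follows that
$$|u\cdot M^{-1}c_i|\le96q^{-3}+\zeta\le q^{-2}/2 .$$
Lemma 2, with $g=\alpha rc_i$, no terms in the $u$'s, and $\theta=\alpha rq^{-2}$, shows that (9) is a relaxation step. This completes the induction.

If we stop at some $\xi_i$, then (ii) follows from (11), and (iii) follows from the stopping rule. Otherwise we make all $N$ steps. The second inequality of Lemma 4 then gives $\alpha r\|\sum_ic_i\|_*\le5r$, so $c_0,\dots,c_{N-1}$ is a balanced list. In every case the number of steps is at most $J+2+N\le2N$. ∎

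**Lemma 6.** Suppose that the current iterate has $M$-norm at most $Y=1+k/q$. Then at most $2N^2$ relaxation steps, with all iterates of $M$-norm at most $Y+6q^{-2}$, will end the stage or produce a balanced list.

*Proof:* Let $x$ be the current iterate, put $y=x+\beta\delta$, and apply Lemma 5 up to $N$ times with $X=Y+6q^{-2}$. We are done if an application ends the stage or produces a balanced list. Otherwise it returns $c$, $t$ and $x'$. We then replace $x$ by $x'$ and $y$ by
$$y'=x'+\beta\delta+(1-t)(y-x-\beta\delta)-\alpha M^{-1}c .$$
This preserves (5), with $s$ replaced by $(1-t)s+\alpha c$. Lemma 5 itself gives $\|x'\|_M\le X$. It remains to bound the target.

We can write
$$y'=y-\alpha M^{-1}c+\Delta,\qquad \Delta=t\beta\delta+\big(x'-x-t(y-x)\big).$$
By (ii), $\|\Delta\|_M\le2tq^{-3}$. The initial value of $\psi$ is at most $2\gamma+3G\le5R/\varepsilon$, and its later values exceed $\gamma$. Summing (iii) over the applications made so far gives
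$$\sum t\le2\ln\frac{5R}{\varepsilon\gamma}+2\le56L+2\le q/2 .$$
Hence $\sum\|\Delta\|_M\le q^{-2}$. The first target has $M$-norm at most $Y+q^{-3}$. By (i) and Lemma 4,
$$\|y'\|_M\le Y+q^{-3}+3N\alpha^2+q^{-2}\le X-\alpha .$$
So Lemma 5 can be applied again.

After $N$ applications, the second inequality of Lemma 4 gives $\alpha\|\sum c\|_*\le7$. The $N$ vectors $c$ therefore form a balanced list. ∎

## 5. Polynomial Convergence

A balanced list allows us to enlarge $M$. The rank-one update and the determinant argument below are standard in rescaling methods; see in particular [2, 6, 7].

*Proof of Theorem 3:* Initially (3) holds and the iterate has norm at most 1. Suppose in general that (3) holds, that $k<q$, and that the iterate has $M$-norm at most $1+k/q$. Apply Lemma 6. If the stage ends, Lemma 3 gives the conclusion.

Otherwise let $\bar c$ be the average of the balanced list. By Carathéodory's theorem, $\bar c$ is a convex combination of at most $n+1$ members of the list. One of them, say $u$, has weight $\tau\ge1/(n+1)$. Then
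$$u\in C,\qquad \bar c/\tau-u\in C,\qquad\|\bar c/\tau\|_*\le7(n+1)q^{-10}\le q^{-9}.$$
Put $u_{k+1}=u$, $M'=M+uu^T$ and $\Omega'=\Omega+\bar c/\tau$. The cone $C$ does not shrink and the dual norm does not increase, so (3) holds for $k+1$. Let $\delta'$ be the new drift.

From the current iterate $z$, move to
$$z'=z+v_0+12\delta',\qquad v_0=-(u\cdot z)(M')^{-1}u .$$
Since $M'(z+v_0)=Mz$, we have
$$\|z+v_0\|_{M'}^2=z^TM(M')^{-1}Mz\le\|z\|_M^2 .$$
Therefore
$$\|z'\|_{M'}\le1+k/q+6q^{-2}+12q^{-8}\le1+(k+1)/q .$$
Also $|u\cdot z|\le(1+\zeta)\|z\|_M\le3$, and hence $\|v_0\|_{M'}\le3$. Lemma 2, in the new metric with $g=0$ and $\theta=12$, shows that this move is a relaxation step. We now increase $k$ by one and repeat.

Each update multiplies $\det M$ by $1+\|u\|_*^2\ge1+(1-\zeta)^2\ge e^{1/2}$. On the other hand, as long as $k\le q$, Lemma 3 bounds every eigenvalue of $M$ by
$$1+q(2qR/\varepsilon)^2\le e^{4L}.$$
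Thus $k/2\le4nL$, and $k$ never reaches $q$. The stage ends within $q(2N^2+1)\le3q^{45}$ steps. ∎

*Proof of Theorem 1:* We return to the original units. Let $p$ be the current iterate, and stop if $f(p)\le\varepsilon$. Otherwise the cut at $p$ is a reserve of size $f(p)/d$. Apply Theorem 3 repeatedly with this $p$ until (a) occurs. Outcome (b) triples the size of the reserve, which cannot exceed $R/d$. So at most $1+\log_3(R/\varepsilon)\le2L$ stages lead to an iterate $z$ with $f(z)\le(1-\gamma)f(p)$. Take $z$ as the new $p$ and begin again.

Since $f(z^1)\le R$, this happens at most $2L/\gamma$ times. The total number of steps is at most
$$(2L/\gamma)(2L)(3q^{45})=12L^2q^{72}\le q^{74}.$$
All iterates, and the gradients of the reserves, are given by the explicit formulas above. These formulas and the Carathéodory reductions need only polynomially many arithmetic operations and square roots. ∎

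The number $R$ need not be known in advance. The proof uses it only through the inequalities $f(z^1)\le R$ and $d\rho\le R$, and both can be tested. Begin with $R=\varepsilon$. Whenever a test fails, double $R$ and restart from the current iterate. A failure shows that $R$ was less than the initial distance to $S$, so there are only logarithmically many restarts.

Now let $\phi\ge1$ be a condition number for the system, in the sense that
$$\operatorname{dist}(z,S)\le\phi f(z)\qquad\text{for all } z\notin S .$$
By [23, Theorem 3], for a finite system one may take the maximum of $(\mathbf 1^T(BB^T)^{-1}\mathbf 1)^{1/2}$, where $B$ ranges over the row bases of the constraint matrix. Agmon's convergence ratio $(1-\phi^{-2})^{1/2}$ guarantees that the distance to $S$ is halved in $O(\phi^2)$ steps. We can replace $\phi$ by its logarithm.

**Corollary 3.1.** Given such a $\phi$, there is a relaxation method that halves the distance to $S$ every $T=O\big((n\log(2n\phi))^{74}\big)$ steps. Its iterates either reach $S$ or converge to some $z^*\in S$ with
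$$\|z^{k+1}-z^*\|\le4\cdot2^{-k/T}\operatorname{dist}(z^1,S).$$

*Proof:* From the current iterate $z\notin S$, apply Theorem 1 with $R=\phi f(z)$ and $\varepsilon=f(z)/(2\phi)$. The new distance is at most $f(z)/2\le\operatorname{dist}(z,S)/2$. Repeat. By Lemma 1, all iterates after a given iterate $z$ lie within $2\operatorname{dist}(z,S)$ of it. ∎

## 6. Finite Convergence

Rounding an approximate solution need not be a relaxation step, so Theorem 2 requires a separate argument. We alternate the method of Theorem 1 with simultaneous projection onto all known inequalities. Repeated failure to terminate will produce too many nearly obtuse vectors. The following bound is an instance of the polynomial method of Delsarte, Goethals and Seidel [9].

**Lemma 7.** If $\nu$ unit vectors in $\mathbb R^n$ have pairwise inner products at most $1/(2n)$, then $\nu\le4n$.

*Proof:* Let $(\Gamma_{st})$ be their Gram matrix. It is positive semidefinite, with trace $\nu$ and rank at most $n$. Hence $\sum\Gamma_{st}\ge0$ and $\sum\Gamma_{st}^2\ge\nu^2/n$. It follows that
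$$\sum_{s,t}(1+\Gamma_{st})\Big(\Gamma_{st}-\frac1{2n}\Big)\ge\frac{\nu^2}{2n}.$$
The terms with $s\ne t$ are nonpositive, and the others total at most $2\nu$. ∎

Assume now the hypothesis of Theorem 2. Write $\ell_i(x)=a^i\cdot x-b_i$ and put $\chi=(nU)^n$. The next estimates are standard.

**Lemma 8.**

(a) If $z\notin S$, then $\operatorname{dist}(z,S)\le\chi f(z)$.

(b) If $F=\{x\mid\ell_i(x)=0,\ i\in I\}$ is nonempty, then $\operatorname{dist}(z,F)\le\chi\max_{i\in I}|\ell_i(z)|$ for all $z$.

(c) If some $z$ has $|\ell_i(z)|\le\chi^{-3}/4$ for all $i\in I$, then this $F$ is nonempty.

*Proof:* Let $B$ consist of linearly independent rows $a^i$, with right-hand side $b_B$. The corresponding integer rows have Gram determinant at least 1, so $\det BB^T\ge(nU^2)^{-n}$. The eigenvalues of $BB^T$ are at most $n$. Therefore, for every $\eta$,
$$\|\eta\|_1\le\chi\|B^T\eta\|. \tag{13}$$

For (a), let $w$ be the projection of $z$ onto $S$. Then $z-w=B^T\eta$, where $\eta\ge0$ and $B$ consists of independent rows that are tight at $w$. Thus
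$$\|z-w\|^2=\eta\cdot(Bz-b_B)\le\chi\|z-w\|\,f(z).$$
Part (b) is proved in the same way, with $\eta$ unrestricted in sign.

For (c), let $B$ be a basis of the rows indexed by $I$. By Cramer's rule, $Bx=b_B$ has a solution $w$ whose coordinates have a common denominator at most $\chi$. The integer rows have length at most $\chi$, so each $\ell_i(w)$ is either zero or at least $\chi^{-2}$ in absolute value. For $i\in I$, write $a^i=B^T\eta$. Then $\|\eta\|_1\le\chi$ by (13), and
$$|\ell_i(w)|=|\ell_i(z)-\eta\cdot(Bz-b_B)|\le(1+\chi)\chi^{-3}/4<\chi^{-2}.$$
Hence $w\in F$. ∎

*Proof of Theorem 2:* We stop as soon as an iterate lies in $S$. First, if necessary, apply Theorem 1 with $R=\chi f(z^1)$ to reach a point with $f\le\chi^{-4}/8$. Since $f(z^1)\le\|z^1\|+U$, this takes polynomially many steps. Then alternate the following two operations.

(A) Project the current iterate onto the polyhedron defined by all cuts obtained so far.

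(B) From the resulting point $z$, start the method of Theorem 1 afresh with $R=\chi f(z)$ and $\varepsilon=f(z)/(4n\chi^2)$.

Operation (A) is a single relaxation step, whose surrogate combines cuts that are tight at the new point. Operation (B) has $R/\varepsilon=4n\chi^3$, so it takes a number of steps polynomial in $n$ and $\log U$. It suffices to show that (A) yields a point outside $S$ at most $4n^2$ times.

Let $z_1,z_2,\dots$ be the successive points outside $S$ produced by (A), and put $D_s=\operatorname{dist}(z_s,S)$. Lemmas 1 and 8(a) give
$$D_1\le\chi^{-3}/8,\qquad D_{s+1}\le\frac{f(z_s)}{4n\chi}. \tag{14}$$
Let $I_s$ index the inequalities that are violated or tight at $z_s$ or at some later iterate. Every later iterate lies within $2D_s$ of $z_s$, so
$$|\ell_i(z_s)|\le2D_s\qquad\text{for } i\in I_s. \tag{15}$$
The sets $I_s$ are nonempty and decrease with $s$. By (14), (15) and Lemma 8(c), the flats
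$$F_s=\{x\mid\ell_i(x)=0,\ i\in I_s\}$$
are nonempty. They increase with $s$ and have dimension less than $n$, so at most $n$ of them are distinct.

Consider a run of consecutive indices $s$ with the same flat $F$. Move the origin to a point of $F$, and let $v_s$ be the component of $z_s$ orthogonal to $F$. A most violated inequality at $z_s$ is tight on $F$, so $\|v_s\|\ge f(z_s)>0$. If $s+1$ is also in the run, then (14), (15) and Lemma 8(b) give
$$\|v_{s+1}\|\le2\chi D_{s+1}\le\frac{\|v_s\|}{2n}. \tag{16}$$

The steps from $z_s$ to $z_{s+1}$ consist of one operation (B) and one operation (A). The former uses only cuts that it obtained itself, at points where they were violated. The latter uses only cuts that are tight at $z_{s+1}$. Hence
$$z_s-z_{s+1}=\sum_i\eta_ia^i,\qquad\eta_i\ge0,$$
where every inequality in the sum belongs to $I_s$ and was known when $z_{s+1}$ was computed. These rows are orthogonal to $F$, so the sum equals $v_s-v_{s+1}$.

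Now let $t>s$ belong to the run. By (A), the point $z_t$ satisfies all the inequalities in the sum, and with our choice of origin these read $a^i\cdot z_t\le0$. Therefore $(v_s-v_{s+1})\cdot v_t\le0$. Together with (16), this gives
$$v_s\cdot v_t\le v_{s+1}\cdot v_t\le\frac{\|v_s\|\,\|v_t\|}{2n}.$$
By Lemma 7 the run contains at most $4n$ indices. There are at most $n$ runs, and the theorem follows. ∎
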